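# Polynomial-Time Learning of Mixtures of Unnormalized Exponential Families, Even Under Truncation to Rare Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of a fixed number of Gaussians can be learned in polynomial time. So can a single exponential family with a low-degree polynomial energy, even when its normalizing constant is intractable. We solve the common generalization: a mixture of $k$ exponential families with polynomial energies of degree $\ell$. For fixed $k$ and $\ell$, we recover the components, their proportions and the distribution in time polynomial in the dimension, the size of the coefficients and the inverse accuracy. We assume no separation, minimum weight or log-concavity, and we never compute a normalizing constant. The data may also be truncated to a set given by a membership oracle. This set only needs to carry an inverse polynomial share of the mass of *its own small neighborhood*. In particular, we learn Gaussian mixtures truncated to convex sets of exponentially small probability.

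## 1 INTRODUCTION

Separating a population into its subpopulations is a basic task in unsupervised learning. For a fixed number of Gaussian components, it can be done in polynomial time (Moitra and Valiant, 2010; Belkin and Sinha, 2010). These algorithms rely on two facts: projections of Gaussians are Gaussian, and their moments are explicit polynomials in the parameters.

Both facts fail for *unnormalized* models, whose density is proportional to $h(x)e^{q(x)}$ for a known base density $h$ and an unknown polynomial $q$. Examples include continuous Markov random fields with polynomial potentials. A single such model can be learned efficiently (Hyvärinen, 2005; Shah et al., 2021; Pabbaraju et al., 2023), although evaluating its likelihood can be NP-hard. For mixtures, the corresponding objectives are no longer convex (Matsuda and Hyvärinen, 2019). To our knowledge, no general polynomial-time algorithm was known even for two components.

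Truncation leads to the same problem, since a Gaussian observed only inside a set $S$ is an unnormalized model. Tai and Aragam (2023) ask whether Gaussian mixtures can be learned from such data, and answer the question in one dimension with a known common variance. High dimensions bring a further obstacle. Guarantees for general truncation sets require a lower bound on the probability of $S$ (Daskalakis et al., 2018), while even the positive orthant has standard Gaussian probability $2^{-d}$.

We address both obstacles by using only local information about the density. Our results are as follows:

- We estimate weighted integrals of all low-order derivatives of the density from truncated samples, with no regularity assumption on the boundary of $S$ (Thm. 3.1).
- From these integrals we recover (i) the values of the energies at any point, (ii) the energies themselves, and (iii) the proportions and the distribution, all in polynomial time (Thms. 3.2–3.4).
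- We learn Gaussian mixtures under convex truncation with no dependence on the survival probability (Cor. 3.5). For general sets, we show that a polynomial dependence on our local substitute for this probability is necessary (Prop. C.1).

## 2 PROBLEM SETTING AND BACKGROUND

Let $Q=[-1,1]^d$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. Fix $k,\ell\ge1$. Let $\mathcal E_B$ be the set of polynomials $q$ of degree at most $\ell$ with $q(0)=0$ and $\|q\|\le B$.

**Definition 2.1.** Let $S\subseteq Q$ have positive volume and let $h:\mathbb R^d\to(0,\infty)$. Write $\mathsf P_q$ for the distribution with density proportional to $1_S\,h\,e^{q}$. An *unnormalized mixture* with energies $q_j$ and proportions $w_j>0$ is a distribution $\mathsf P=\sum_{j=1}^k w_j\mathsf P_{q_j}$.

Energies may coincide, so $k$ is only an upper bound on the number of components. We write
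$$c_j=\frac{w_j}{\int_S he^{q_j}},\qquad F=\sum_j c_je^{q_j},\qquad f_j=c_jhe^{q_j},\qquad f=hF.$$
The density of $\mathsf P$ is $1_Sf$, and $f$ is also defined outside $S$.

The learner can draw samples from $\mathsf P$, test membership in $S$ and evaluate $h$. Running time counts these operations, uniform random draws and arithmetic operations on reals. The learner knows the parameters in the following two assumptions.

**Assumption 2.2 (Bounded parameters).** For some $B\ge1$, every $q_j$ lies in $\mathcal E_B$, and $\log h$ is $B$-Lipschitz in the sup norm.

Working in $Q$ is a normalization. For data on $\mathbb R^d$, we discard samples outside a box $RQ$ and rescale, which multiplies $B$ by at most $R^\ell$.

Let $S^s$ be the set of points at sup-norm distance less than $s$ from $S$.

**Assumption 2.3 (Local survival).** For some $s,\beta\in(0,1]$, we have $\int_S f\ge\beta\int_{S^s}f$.

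In words, a point that lands near $S$ has probability at least $\beta$ of landing in $S$. Landing near $S$ may itself be extremely unlikely. The assumption holds automatically in many cases.

**Proposition 2.4.** Suppose Ass. 2.2 holds. Let $K$ be a union of $m$ convex subsets of $Q$, each containing a translate of $rQ$. If $S\subseteq K$ and $\int_Sf\ge\alpha\int_Kf$, then Ass. 2.3 holds with $s=r/(2dB)$ and $\beta=c\alpha/m$, where $c>0$ depends only on $\ell$.

The proof is in App. C.1. The case $S=K=Q$ is the model without truncation. The case $S=K$ covers convex sets and their unions, whatever their mass. The case $K=Q$ covers arbitrary measurable sets with survival probability $\alpha$.

Decreasing $s$ preserves Ass. 2.3, so we take $s\le1/B$ and set
$$H=\frac{2dB}{s\beta}\ge2.$$
The letters $C,c$ denote positive constants that may change from line to line. They depend only on $k$, $\ell$ and the degree bounds in the statement at hand.

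## 3 LEARNABILITY OF UNNORMALIZED MIXTURES

We first extract information about the derivatives of $F$, and then turn it into successively stronger learning guarantees. Ass. 2.2 and 2.3 hold in all four theorems.

### 3.1 Derivative moments from truncated samples

Let $\mathcal W_n$ be the space of differential operators
$$D=\sum_{|a|+|b|\le n}D_{ab}\,x^b\partial^a,\qquad \|D\|=\sum_{a,b}|D_{ab}|.$$
For a polynomial $q$, the function $D[q]:=e^{-q}De^{q}$ is again a polynomial.

**Theorem 3.1 (Derivative moments).** Fix $N$ and let $\eta\in(0,1)$. There is a function $\rho\ge0$ supported in $2Q$ such that the measures $d\nu_j=\rho\,c_je^{q_j}dy$ and the functional
$$\Lambda(D):=\int\rho\,DF\,dy=\sum_j\int D[q_j]\,d\nu_j \tag{1}$$
have the following properties.

1. For every $j$, we have $|\nu_j(\mathbb R^d)-w_j|\le\eta$ and $\nu_j(\mathbb R^d)\le2w_j$.
2. If $w_j\ge2\eta$, then $\int R^2d\nu_j\ge(w_j/H)^C\|R\|^2$ for every polynomial $R$ of degree at most $N$.
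3. In time $(H/\eta)^C$ we can compute a linear functional $\hat\Lambda$ such that, with probability at least $0.99$, $|\hat\Lambda(D)-\Lambda(D)|\le\eta\|D\|$ for all $D\in\mathcal W_N$.

The proof is in App. B.1. On a tiny cube, $F$ is close to its Taylor polynomial. If $S$ fills a noticeable part of the cube, we can undo the truncation there by inverting a Gram matrix. Ass. 2.3 ensures that almost all samples lie in such cubes. The lower bound in item 2 does not deteriorate as $\eta$ decreases, which is essential below.

### 3.2 Learning the mixture

The measures $\nu_j$ are unknown, so (1) is not an explicit system of equations in the parameters. Instead, we use it to find the operators that annihilate $F$. If $DF=0$, then $\Lambda(ED)=0$ for every operator $E$. We prove a stable converse with $E$ of bounded order. The operator $E$ first removes the other components, and then multiplies by a polynomial that turns the remaining integrand into a square.

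Approximate annihilators can therefore be found by linear algebra. Restricted to a line, they let us test a candidate energy that has only $\ell$ coefficients.

**Theorem 3.2 (Learning the values of the energies).** Let $\omega,\xi\in(0,1)$. There is a preprocessing step, taking time $(H/(\omega\xi))^C$, after which the following holds with probability at least $0.99$. For every $v\in2Q$, we can compute in time $(H/(\omega\xi))^C$ a set $\mathcal V(v)$ of at most $k$ numbers such that:

- every element of $\mathcal V(v)$ is within $\xi$ of some $q_i(v)$;
- every $q_j(v)$ with $w_j\ge\omega$ is within $\xi$ of an element of $\mathcal V(v)$.

The proof is in App. B.2 and B.3. These values carry no component labels. We match them across nearby points and interpolate.

**Theorem 3.3 (Learning the energies).** Let $\omega\in(0,1)$. In time $(H/\omega)^C$ we can compute at most $k$ polynomials of degree at most $\ell$, without constant terms, such that with probability at least $0.98$:

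- each of them is within $\omega$ of some $q_i$ in the norm $\|\cdot\|$;
- every $q_j$ with $w_j\ge\omega$ is within $\omega$ of one of them.

The proof is in App. B.4. Given the energies, we can construct an operator that preserves one component and annihilates the others. Its value under $\Lambda$ is approximately the proportion of that component. This yields our main result.

**Theorem 3.4 (Learning the mixture).** Let $\varepsilon\in(0,1)$. In time $(H/\varepsilon)^{C(k,\ell)}$ we can compute energies $p_1,\dots,p_{k'}$, with $k'\le k$, and a probability vector $\hat w$. With probability at least $0.9$, there is a map $r:[k]\to[k']$ such that:

1. every $p_i$ is within $\varepsilon$ of some $q_j$;
2. $\|q_j-p_{r(j)}\|\le\varepsilon$ whenever $w_j\ge\varepsilon$;
3. $\sum_i\big|\hat w_i-\sum_{j:r(j)=i}w_j\big|\le\varepsilon$;
4. $d_{\rm TV}\big(\mathsf P,\sum_i\hat w_i\mathsf P_{p_i}\big)\le\varepsilon$.

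The proof is in App. B.5. For quadratic energies we obtain the following statement, proved in App. C.2.

**Corollary 3.5 (Gaussian mixtures on convex sets).** Let $L\ge2$. Consider a mixture of $k$ Gaussians with $\|\mu_j\|_2\le L$ and $L^{-1}I\preceq\Sigma_j\preceq LI$. Let $K\subseteq\mathbb R^d$ be a convex set, given by a membership oracle, that contains a ball of radius $1/L$ whose center has norm at most $L$. Suppose we observe the mixture conditioned on $K$, and let $w_j$ be the share of component $j$ in this observed distribution.

In time $(dL/\varepsilon)^{C(k)}$, with probability at least $0.9$, we can compute a mixture of at most $k$ Gaussians truncated to $K$ that is within $\varepsilon$ of the observed distribution in total variation. Every $(\mu_j,\Sigma_j)$ with $w_j\ge\varepsilon$ is recovered to error $\varepsilon$ in Euclidean and Frobenius norm, and the proportions satisfy item 3 above.

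## 4 IMPLEMENTATION

The algorithm has three stages. Their accuracies are set in App. B.

**Stage 1: Derivative moments.** Perturb each sample $X$ to $Y=X-\sigma U$, where $U$ is uniform on $Q$. Use the oracle to estimate the Gram matrix of the monomials on the part of $Y+\sigma Q$ that lies in $S$. Average the statistics (2) to obtain $\hat\Lambda$.

**Stage 2: Energies.** Choose polynomially many nearby lines through the origin. On each line, test a grid of univariate energies against the ellipsoid (4) of approximate annihilators. Interpolate the accepted values, and check the resulting polynomials at a fresh random point.

**Stage 3: Proportions.** Merge nearly equal energies, and evaluate $\hat\Lambda$ on the operators (7).

No stage samples from a candidate component or integrates its density.

## 5 RELATED WORK

Polynomial-time algorithms for Gaussian mixtures are due to Kalai et al. (2010), Moitra and Valiant (2010) and Belkin and Sinha (2010), with robust versions by Liu and Moitra (2021) and Bakshi et al. (2022). We take the matching of estimates across nearby directions, and the search for a gap between scales, from the first two papers. Liu and Moitra (2021, 2022) isolate a Gaussian component by applying products of first-order differential operators to a generating function of the moments. Lemma B.1 adapts their device. Our components have no explicit generating function, so we apply it to the density itself.

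For one unnormalized component, efficient estimators include score matching (Hyvärinen, 2005; Pabbaraju et al., 2023), its version for truncated domains (Liu et al., 2022), and the method of Shah et al. (2021). Matsuda and Hyvärinen (2019) extend noise-contrastive estimation to mixtures, without a running time guarantee. Recovering an annihilating operator from exact moments generalizes Prony's method and is studied by Batenkov (2009) and Bréhard et al. (2019). We add polynomial stability in high dimensions, allow irregular supports, and extract unseparated components.

In truncated statistics, Daskalakis et al. (2018) learn one Gaussian, and Lee et al. (2023) learn one log-concave exponential family. Lee et al. (2024) and arXiv:2612.08812 also treat unknown sets, for a single component. For mixtures, Nagarajan and Panageas (2020) analyze EM with two symmetric Gaussians. Tai and Aragam (2023) treat univariate mixtures with a known common variance by inverting a truncated Gram matrix. Our first stage uses a local version of this inversion, as in local polynomial smoothing (Fan and Gijbels, 1996). It combines it with the idea of estimating derivatives by denoising (Vincent, 2011; Meng et al., 2021).

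## 6 CONCLUSIONS AND LIMITATIONS

For a fixed number of components, efficient mixture learning requires neither Gaussianity nor tractable normalizing constants. Under truncation, a local condition can replace the survival probability.

Our exponent $C(k,\ell)$ is large, and the algorithm is not intended to be practical. Some growth with $k$ is necessary for statistical query algorithms, even for Gaussians (Diakonikolas et al., 2017). The cost is polynomial in $B$, so singular components are excluded, and we need an oracle for $S$. The output describes the distribution but need not be easy to sample. Finally, the proportions refer to the observed population. A component that almost never survives truncation cannot be recovered.

# Supplementary Materials

## A Notation and basic inequalities

Throughout, $U$ is uniform on $Q$, $B'=2^\ell B$ and $\kappa=1+\ell2^\ell$. We use one external result.

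**Theorem A.1 (Brudnyi and Ganzburg, 1973).** If $P$ has degree at most $n$ and $E\subseteq Q$ has relative volume $t>0$, then $\sup_Q|P|\le(4d/t)^n\sup_E|P|$.

**Lemma A.2.** Let $P,R$ be nonzero polynomials of degree at most $n$. Let $y\in2Q$ and $t,\tau\in(0,1]$.

- **(A1)** $(2d)^{-C}\|P\|\le\sup_Q|P|\le\|P\|$, and $\sup_{2Q}|P|\le2^n\|P\|$.
- **(A2)** $\Pr\big(|P(y+\tau U)|\le(t\tau/(2d))^C\|P\|\big)\le t$.
- **(A3)** $\|PR\|\ge(2d)^{-C}\|P\|\,\|R\|$.
- **(A4)** Any values at the nodes $y+\tau a$, where $a\in\mathbb N^d$ and $|a|\le n$, have a unique interpolant of degree at most $n$. Moreover, $\|P\|\le(2d)^C\tau^{-n}\max_a|P(y+\tau a)|$.

*Proof.* Each monomial involves at most $n$ variables. Setting the others to zero and using equivalence of norms bounds its coefficient by $C\sup_Q|P|$. There are at most $(2d)^n$ monomials, which gives the first inequality in (A1). The others are immediate.

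Substitution gives $\|P\|\le(3/\tau)^n\|P(y+\tau\,\cdot)\|$. With (A1) and Thm. A.1, this proves (A2). By (A2) with $t=1/3$, there is a point of $Q$ at which both $|P|$ and $|R|$ are large, which proves (A3). For (A4), apply Newton's formula $\tilde P(x)=\sum_{|a|\le n}\Delta^a\tilde P(0)\binom xa$ to $\tilde P=P(y+\tau\,\cdot)$. ∎

By the Leibniz rule, if $D\in\mathcal W_n$ and $E\in\mathcal W_m$, then $DE\in\mathcal W_{n+m}$ and $\|DE\|\le C\|D\|\|E\|$. Also, $\partial^a[q]$ is a sum of at most $C$ products of derivatives of $q$. Hence, for $q,q'\in\mathcal E_{B'}$,
$$\deg D[q]\le n\ell,\qquad\|D[q]\|\le H^C\|D\|,\qquad\|D[q]-D[q']\|\le H^C\|D\|\,\|q-q'\|. \tag{A5}$$
Finally, Ass. 2.2 gives
$$f_j(x)\le e^{\kappa B\|x-y\|_\infty}f_j(y)\qquad(x,y\in2Q). \tag{A6}$$
The same bound holds for $f$ and $F$.

## B Proofs

### B.1 Derivative moments

*Proof of Thm. 3.1.* Let $\phi(u)=(u^a)_{|a|\le N}$. For a scale $\sigma\in(0,s/2]$ chosen below, define
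$$G(y)=\mathbb E\big[1_S(y+\sigma U)\phi(U)\phi(U)^\top\big],\qquad\pi(y)=G(y)_{00}=\Pr(y+\sigma U\in S).$$
Put $t=\eta\beta/2$. For a Euclidean unit vector $z$, (A2) shows that $|z\cdot\phi(U)|\ge(t/(4d))^C$ except with probability $t/2$. Thus there is $\theta=(\eta/H)^C$, independent of $\sigma$, such that $\pi(y)\ge t$ implies $\lambda_{\min}(G(y))\ge2\theta$.

For a symmetric matrix $G$, set
$$\chi(G)=\min\{1,(\lambda_{\min}(G)/\theta-1)_+\},\qquad\Psi(G)=G_{00}\,\chi(G)\,G^{-1},$$
with $\Psi(G)=0$ when $\chi(G)=0$. Define $\rho(y)=h(y)\pi(y)\chi(G(y))$. Then $d\nu_j=\pi\chi f_j\,dy$, and $\pi$ vanishes outside $S^\sigma\subseteq2Q$.

**Item 1.** By (A6), the integral
$$\int\pi f_j=\mathbb E\int_Sf_j(x-\sigma U)\,dx$$
lies between $e^{-\kappa B\sigma}w_j$ and $e^{\kappa B\sigma}w_j$. Since $\chi=1$ wherever $\pi\ge t$, Ass. 2.3 gives
$$\int\pi(1-\chi)f_j\le t\int_{S^s}f\le t/\beta=\eta/2.$$
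Item 1 follows as soon as $e^{\kappa B\sigma}\le1+\eta/2$.

**Item 2.** Let $R\neq0$ and $t'=\beta w_j/(4e^\kappa)$. By (A2), there is $\zeta=(w_j/H)^C$ such that
$$\Pr\big(|R(y+sU/2)|\le\zeta\|R\|\big)\le t'\qquad\text{for all }y\in2Q.$$
Let $Z=\{y\in S^\sigma:|R(y)|\le\zeta\|R\|\}$. If $y+sU/2\in Z$, then $y\in S^s$. Using (A6) and $s\le1/B$, we get
$$\nu_j(Z)\le\int_Zf=\int\mathbb E\big[(1_Zf)(y+sU/2)\big]dy\le e^\kappa t'\int_{S^s}f\le\frac{w_j}4.$$
Item 1 gives $\nu_j(\mathbb R^d)\ge w_j/2$. Hence $\int R^2d\nu_j\ge\zeta^2\|R\|^2w_j/4$.

**Item 3.** Draw $X\sim\mathsf P$ and an independent $U$, and put $Y=X-\sigma U$. For $|a|+|b|\le N$, consider
$$T_{ab}=\frac{a!}{\sigma^{|a|}}\,Y^b\,\frac{h(Y)}{h(X)}\,\big(\Psi(G(Y))\phi(U)\big)_a. \tag{2}$$
Given $U=u$, the density of $Y$ is $(1_Sf)(y+\sigma u)$. Therefore
$$\mathbb ET_{ab}=\frac{a!}{\sigma^{|a|}}\int_{\rho>0} y^b\rho(y)\Big(G(y)^{-1}\,\mathbb E\big[(1_SF)(y+\sigma U)\phi(U)\big]\Big)_a\,dy.$$

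Let $J(y)=(\sigma^{|a|}\partial^aF(y)/a!)_{|a|\le N}$. By (A5), the derivatives of $F$ of order $N+1$ are bounded by $H^CF$ on $2Q$. For $u\in Q$ with $y+\sigma u\in S$, Taylor's theorem and (A6) give
$$|F(y+\sigma u)-\phi(u)\cdot J(y)|\le H^C\sigma^{N+1}F(y).$$
The Taylor polynomial contributes exactly $G(y)J(y)$ to the inner expectation. For the remainder, note that $\|G(y)^{-1}\|_{\rm op}\le1/\theta$ wherever $\rho>0$, and that $\int\rho F\le2$ by item 1. We obtain
$$|\mathbb ET_{ab}-\Lambda(x^b\partial^a)|\le H^C\sigma/\theta.$$
Choose $\sigma=\eta\theta/H^{C'}$ with $C'$ large. This meets the earlier conditions on $\sigma$ and makes the bias at most $\eta/3$.

The statistic $T_{ab}$ is bounded by $(H/\eta)^C$. By Hoeffding's inequality and a union bound, $(H/\eta)^C$ samples estimate all its means to accuracy $\eta/3$ with probability at least $0.995$.

It remains to approximate $G(Y)$. On symmetric matrices with entries in $[-1,1]$, the map $\Psi$ is $(H/\eta)^C$-Lipschitz. Indeed, $\chi$ is Lipschitz and vanishes unless $\lambda_{\min}\ge\theta$, and inversion is bounded and Lipschitz on that set. For each sample, replace $G(Y)$ by an empirical average over $(H/\eta)^C$ fresh oracle queries. With probability at least $0.995$, this changes every statistic by at most $\eta/3$. Define $\hat\Lambda(x^b\partial^a)$ as the resulting average and extend linearly. ∎

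### B.2 Isolating a component

The first lemma removes prescribed components while retaining any component that differs from them.

**Lemma B.1.** Fix $n\ge0$. Let $p_1,\dots,p_m\in\mathcal E_{B'}$ and $v_1,\dots,v_m\in2Q$, where $0\le m\le k$. Put $e_1=n$ and $e_{i+1}=e_i+(e_i+1)(\ell-1)$, and define
$$A=A_m\cdots A_1,\qquad A_i=\big(\partial_{v_i}-(\partial_{v_i}p_i)\big)^{e_i+1}.$$
Then $A\in\mathcal W_C$, $\|A\|\le H^C$, and $A(Pe^{p_i})=0$ for every $i$ and every $P$ of degree at most $n$.

Suppose also that $q\in\mathcal E_{B'}$ satisfies $\|q-p_i\|\ge\delta$ for all $i$, where $\delta\in(0,1]$. Then we can choose the $v_i$ among the coordinate vectors so that
$$\|e^{-q}A(Pe^q)\|\ge(\delta/H)^C\|P\|\qquad\text{whenever }\deg P\le n.$$

*Proof.* The bounds on $A$ follow from the Leibniz rule. Each first-order factor acts by
$$\big(\partial_v-(\partial_vp)\big)(Pe^q)=\big(\partial_vP+P\,\partial_v(q-p)\big)e^q,$$
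so it raises the degree of the polynomial by at most $\ell-1$. Thus $A_{i-1}\cdots A_1(Pe^{p_i})=P_ie^{p_i}$ with $\deg P_i\le e_i$. The operator $A_i$ differentiates $P_i$ exactly $e_i+1$ times, which gives zero.

For the lower bound, note that $q-p_i$ has no constant term. Some coordinate derivative $g=\partial_\iota(q-p_i)$ therefore has $\|g\|\ge\delta/d$. Let $v_i$ be this coordinate vector. There are at most $C$ first-order factors, so it suffices to prove that, for any fixed $n'$,
$$\|\partial_\iota P+gP\|\ge(\delta/H)^C\|P\|\qquad\text{whenever }\deg P\le n'.$$

Write $R=\partial_\iota P+gP$. For $\lambda\ge1$, let $P_\lambda(x)=P(\lambda x)$, and define $R_\lambda,g_\lambda$ similarly. Then
$$\lambda R_\lambda=\partial_\iota(P_\lambda)+\lambda g_\lambda P_\lambda.$$
The first term has norm at most $n'\|P_\lambda\|$. Since $\|g_\lambda\|\ge\delta/d$, (A3) shows that the second has norm at least $(n'+1)\|P_\lambda\|$ for $\lambda=(H/\delta)^C$. Hence
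$$\lambda^{n'+\ell}\|R\|\ge\lambda\|R_\lambda\|\ge\|P_\lambda\|\ge\|P\|.\qquad∎$$

The second lemma shows that an operator that looks like an annihilator under $\Lambda$ nearly annihilates each heavy component. It requires no separation.

**Lemma B.2.** For every $n_0$ there is $n_1=n_1(n_0,k,\ell)$ with the following property. Take $\Lambda$ from Thm. 3.1 with $N=n_0+n_1$ and $\eta\le\omega/2$. Suppose that $D\in\mathcal W_{n_0}$ satisfies $\|D\|\le1$ and
$$|\Lambda(x^b\partial^aD)|\le\eta\qquad\text{for all }|a|+|b|\le n_1.$$
Then $\|D[q_j]\|\le(H/\omega)^C\eta^c$ whenever $w_j\ge\omega$.

*Proof.* Fix such a $j$. Suppose that $0<\delta'<\delta\le1$ and that no distance $\|q_i-q_j\|$ lies in $(\delta',\delta]$. Call $i$ *far* if this distance exceeds $\delta$, and *near* otherwise.

Apply Lemma B.1 to the far energies, with $q=q_j$ and $n=n_0\ell$. Put $R_i=(AD)[q_i]$. Since $De^{q_i}=D[q_i]e^{q_i}$, we have
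$$R_i=0\ \text{ for far }i,\qquad\|R_j\|\ge(\delta/H)^C\|D[q_j]\|.$$
For near $i$, (A1) and (A5) give $R_jR_i\ge R_j^2-H^C\delta'$ on $2Q$.

Choose $n_1$ large enough that $\deg R_j\le n_1$ and $R_jA\in\mathcal W_{n_1}$. This choice depends only on $n_0,k,\ell$. Since $\|R_jA\|\le H^C$, the hypothesis gives $|\Lambda(R_jAD)|\le H^C\eta$. On the other hand, (1) and Thm. 3.1 give
$$\Lambda(R_jAD)=\sum_{i\text{ near}}\int R_jR_i\,d\nu_i\ge(\omega/H)^C\|R_j\|^2-H^C\delta'.$$
Therefore, for a constant $C_0$,
$$\|D[q_j]\|^2\le(H/\omega)^C\,\delta^{-C_0}(\eta+\delta'). \tag{3}$$

Now set $\delta_m=\eta^{(C_0+1)^{m-k}}$ for $m=0,\dots,k$, so that $\delta_{m+1}=\delta_m^{C_0+1}$ and $\delta_k=\eta$. One of the $k$ intervals $(\delta_{m+1},\delta_m]$ contains none of the $k-1$ distances from $q_j$ to the other energies. For this interval, the right side of (3) is at most
$$2(H/\omega)^C\delta_m\le2(H/\omega)^C\eta^{(C_0+1)^{-k}}.\qquad∎$$

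### B.3 Learning the values of the energies

*Proof of Thm. 3.2.* Fix $v\in2Q$ and write $q^v(t)=q(tv)$. Each $q_i^v$ lies in the univariate class $\mathcal E_{B'}$. For a vector $z=(z_{mb})_{m+|b|\le n_0}$, define
$$D_z=\sum z_{mb}\,x^b\partial_v^m,\qquad\bar D_z=\sum z_{mb}\,(tv)^b\Big(\frac d{dt}\Big)^m.$$
The chain rule gives $D_z[q](tv)=\bar D_z[q^v](t)$.

Consider the operator $A$ of Lemma B.1 with $n=0$, energies $q_1,\dots,q_k$, and all directions equal to $v$. Expanding by the Leibniz rule gives $A=D_{z^*}$ with $0<\|z^*\|_2\le H^C$, for a suitable $n_0=n_0(k,\ell)$. This fixes $n_0$. We have $D_{z^*}F=0$. Since $(\partial_vP)(tv)=\frac d{dt}P(tv)$, the same expansion shows that $\bar D_{z^*}$ is the univariate operator of Lemma B.1 for $q_1^v,\dots,q_k^v$.

**The test.** The preprocessing step computes $\hat\Lambda$ with $N=n_0+n_1$ and an accuracy $\eta\le\omega/2$ chosen below. It does not depend on $v$. Assume that it succeeds.

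Let $Mz=(\Lambda(x^b\partial^aD_z))_{|a|+|b|\le n_1}$, and define $\hat M$ similarly from $\hat\Lambda$. There is $\Gamma=H^C$ such that $\|D_z\|\le\Gamma\|z\|_2$ and $\|\hat M-M\|_{\rm op}\le\Gamma\eta$. Define the ellipsoid
$$\mathcal Z=\Big\{z:\ \|z\|_2^2+\frac{\|\hat Mz\|_2^2}{(\Gamma\eta)^2}\le2\Big\}. \tag{4}$$
For a univariate $g\in\mathcal E_{B'}$, let $\Phi(g)$ be the largest absolute value of a coefficient of $\bar D_z[g]$ over all $z\in\mathcal Z$. Each coefficient is linear in $z$, so $\Phi(g)^2$ can be computed by a matrix inversion.

**Heavy components pass.** If $z\in\mathcal Z$, then $\|D_z\|\le3\Gamma$ and $\|Mz\|_2\le3\Gamma\eta$. Apply Lemma B.2 to $D_z/(3\Gamma)$, restrict to the line, and use (A5). Whenever $w_j\ge\omega$, we obtain
$$\Phi(g)\le(H/\omega)^C\big(\eta^c+\|g-q_j^v\|\big). \tag{5}$$

**Spurious candidates fail.** Since $Mz^*=0$, the unit vector $z^*/\|z^*\|_2$ belongs to $\mathcal Z$. If $\|g-q_i^v\|\ge\xi/3$ for all $i$, then Lemma B.1 in dimension one gives
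$$\Phi(g)\ge(\xi/H)^{C_1} \tag{6}$$
for a constant $C_1$.

**The search.** Enumerate a grid in the univariate class $\mathcal E_{B'}$, which has dimension $\ell$. Accept $g$ if $\Phi(g)<(\xi/H)^{C_1}$. Take both $\eta$ and the mesh to be $(\omega\xi/H)^C$ with $C$ large.

By (5), every $q_j^v$ with $w_j\ge\omega$ is within $\xi/3$ of an accepted $g$. By (6), every accepted $g$ is within $\xi/3$ of some $q_i^v$. The same statements hold for the values $g(1)$ and $q_i(v)$.

Let $\mathcal V(v)$ be a maximal set of accepted values whose pairwise distances exceed $2\xi/3$. No two of them are within $\xi/3$ of the same $q_i(v)$, so there are at most $k$. By maximality, every $q_j(v)$ with $w_j\ge\omega$ is within $\xi$ of one of them. ∎

### B.4 From values to energies

*Proof of Thm. 3.3.* By Lemma A.2 and Ass. 2.2, there is $\Gamma=H^C\ge12\ell$ such that the following hold for all $P$ of degree at most $\ell$, all $v\in Q$ and all $\tau\in(0,1/\ell]$:

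- (a) $\Pr(|P(U)|<\|P\|/\Gamma)\le1/(200k^3)$.
- (b) $\sup_{2Q}|P|\le\Gamma\|P\|$, and $|q_i(v+\tau a)-q_i(v)|\le\Gamma\tau$ for all $i$ and $|a|\le\ell$.
- (c) $\|P\|\le\Gamma\tau^{-\ell}\max_{|a|\le\ell}|P(v+\tau a)|$.

For $m=0,\dots,k-1$, define
$$\delta_0=\omega/\Gamma^2,\qquad\tau_m=\delta_m/\Gamma^3,\qquad\delta_{m+1}=\delta_0\tau_m^\ell/\Gamma^3.$$
Use Thm. 3.2 with $\xi=\delta_k$, and note that $\xi\le\delta_{m+1}\le\tau_m$.

**The procedure.** Draw independent uniform points $v,v'\in Q$. For each $m<k$ and $u\in\mathcal V(v)$, construct a candidate as follows. For every $|a|\le\ell$, let $u_a$ be an element of $\mathcal V(v+\tau_ma)$ closest to $u$. Interpolate the values $u_a$ at the nodes $v+\tau_ma$, and delete the constant term. Skip the candidate if one of these sets is empty.

There are at most $k^2$ candidates. Keep a candidate $p$ if $p(v')$ is within $2\delta_0$ of $\mathcal V(v')$. Output a maximal set of kept candidates whose pairwise distances exceed $\omega/2$.

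The candidates do not depend on $v'$. By (a), with probability at least $0.99$,
$$\|q_i-q_j\|\le\Gamma|q_i(v)-q_j(v)|,\qquad\|p-q_i\|\le\Gamma|p(v')-q_i(v')|$$
for all $i,j$ and all candidates $p$. Assume this event and the event of Thm. 3.2.

**Every heavy component is found.** Let $w_j\ge\omega$. Choose $m<k$ such that no distance $\|q_i-q_j\|$ lies in $(\delta_{m+1},\delta_m]$, and write $\tau=\tau_m$. Choose $u\in\mathcal V(v)$ within $\xi$ of $q_j(v)$.

Fix $a$. The set $\mathcal V(v+\tau a)$ has an element within $\xi$ of $q_j(v+\tau a)$, so $|u_a-u|\le2\xi+\Gamma\tau$ by (b). Also, $u_a$ is within $\xi$ of $q_i(v+\tau a)$ for some $i$. For this $i$,
$$|q_i(v)-q_j(v)|\le4\xi+2\Gamma\tau\le6\Gamma\tau.$$
Thus $\|q_i-q_j\|\le6\Gamma^2\tau\le\delta_m$. By the choice of $m$, this distance is at most $\delta_{m+1}$. It follows that
$$|u_a-q_j(v+\tau a)|\le\xi+\Gamma\delta_{m+1}\le2\Gamma\delta_{m+1}.$$
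By (c), the interpolant is within $2\Gamma^2\tau^{-\ell}\delta_{m+1}\le\delta_0$ of $q_j$. Deleting its constant term cannot increase this distance. The candidate is kept, because $\delta_0+\xi\le2\delta_0$.

**Every kept candidate is close to a component.** A kept $p$ satisfies $|p(v')-q_i(v')|\le3\delta_0$ for some $i$. Hence $\|p-q_i\|\le3\Gamma\delta_0\le\omega/4$. The output therefore has at most $k$ elements. By maximality, every $q_j$ with $w_j\ge\omega$ is within $\delta_0+\omega/2\le\omega$ of one of them. ∎

### B.5 From energies to the mixture

**Lemma B.3.** Let $p_1,\dots,p_{k'}\in\mathcal E_{B'}$, with $k'\le k$, have pairwise distances at least $\delta\in(0,1]$. In time $H^C$ we can compute operators $E_i\in\mathcal W_C$ such that $\|E_i\|\le(H/\delta)^C$ and $E_i[p_{i'}]=1\{i=i'\}$.

*Proof.* Take $A$ from Lemma B.1 with $n=0$ and $q=p_i$, so that $A$ annihilates every other $e^{p_{i'}}$. The polynomial $R=A[p_i]$ has degree at most some constant $n'$, and $\|R\|\ge(\delta/H)^C$. By (A4), we can find $y\in\mathbb N^d$ with $|y|\le n'$ and $|R(y)|\ge(\delta/H)^C$. Define
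$$E_i=\frac1{R(y)}\sum_{|a|\le n'}\frac{(y-x)^a}{a!}\,(\partial-\nabla p_i)^aA. \tag{7}$$
This operator has the stated norm and annihilates the other components. Moreover, $(\partial-\nabla p_i)^a(Re^{p_i})=(\partial^aR)e^{p_i}$. Taylor's identity $\sum_a(y-x)^a\partial^aR(x)/a!=R(y)$ then gives $E_i[p_i]=1$. ∎

*Proof of Thm. 3.4.* By (A1) and (A5), there is $C_2\ge1$ such that the operators of Lemma B.3 satisfy
$$\|E_i\|\le\Theta,\qquad\sup_{2Q}|E_i[q]|\le\Theta,\qquad\sup_{2Q}|E_i[q]-E_i[q']|\le\Theta\|q-q'\|$$
for all $q,q'\in\mathcal E_{B'}$, where $\Theta=(H/\delta)^{C_2}$. Set
$$\gamma=\frac{\varepsilon}{20k^2},\qquad\delta_0=\gamma,\qquad\delta_{m+1}=\gamma(\delta_m/H)^{C_2},\qquad\omega=\delta_{k^2}.$$
Call $j$ *heavy* if $w_j\ge\omega$, and *light* otherwise. At least one component is heavy.

**Energies.** Run Thm. 3.3 with this $\omega$, and assume that it succeeds. Its outputs lie in $\mathcal E_{B'}$ and have fewer than $k^2$ pairwise distances. Choose $m<k^2$ such that none of these distances lies in $(\delta_{m+1},\delta_m]$. Let $p_1,\dots,p_{k'}$ be a maximal set of outputs whose pairwise distances exceed $\delta_m$.

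Every output is within $\delta_m$, and hence within $\delta_{m+1}$, of some $p_i$. So every heavy $j$ has an index $r(j)$ with
$$\|q_j-p_{r(j)}\|\le\omega+\delta_{m+1}\le2\delta_{m+1}\le2\gamma.$$
For light $j$, put $r(j)=1$. Items 1 and 2 follow.

**Proportions.** Construct the $E_i$ with $\delta=\delta_m$, so that $\Theta\omega\le\Theta\delta_{m+1}=\gamma$. Run Thm. 3.1 again, with $\eta=\omega$ and $N$ large enough for these operators. Put $\tilde w_i=\hat\Lambda(E_i)$ and $W_i=\sum_{r(j)=i}w_j$. By (1), the difference $\tilde w_i-W_i$ consists of four errors:

- Replacing $\hat\Lambda$ by $\Lambda$ costs at most $\Theta\omega\le\gamma$.
- Light components contribute at most $2k\omega\Theta\le2k\gamma$ to $\Lambda(E_i)$, and at most $k\gamma$ to $W_i$.
- For heavy $j$, the polynomial $E_i[q_j]$ is within $2\gamma$ of $1\{r(j)=i\}$ on $2Q$. This costs at most $4\gamma$ in total.
- Replacing the masses $\nu_j(\mathbb R^d)$ by $w_j$ costs at most $k\gamma$.

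Thus $\|\tilde w-W\|_1\le9k^2\gamma$. Let $\hat w$ be a probability vector closest to $\tilde w$ in $\ell_1$. Since $W$ is a probability vector, $\|\hat w-W\|_1\le18k^2\gamma\le\varepsilon$. This proves item 3.

**Total variation.** If $\|q-p\|\le2\gamma$, then the density of $\mathsf P_p$ is at least $e^{-4\gamma}$ times that of $\mathsf P_q$. Hence $d_{\rm TV}(\mathsf P_p,\mathsf P_q)\le4\gamma$. Adding the errors from heavy components, light components and proportions gives
$$d_{\rm TV}\Big(\mathsf P,\sum_i\hat w_i\mathsf P_{p_i}\Big)\le4\gamma+k\gamma+9k^2\gamma\le\varepsilon.$$
Finally, $\omega\ge(\varepsilon/H)^C$, so the running time is $(H/\varepsilon)^C$. The failure probability is at most $0.03$. ∎

## C Discussion on Assumptions

### C.1 Convex sets satisfy local survival

*Proof of Prop. 2.4.* Let $K'$ be one of the convex sets, with $x_0+rQ\subseteq K'$. Put $\tau=s/r=1/(2dB)$ and $\psi(x)=x+\tau(x-x_0)$. For $x\in K'$ and $u\in Q$,
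$$x+su=\psi\Big(\frac{x+\tau(x_0+ru)}{1+\tau}\Big).$$
By convexity, $(K')^s\subseteq\psi(K')$. The map $\psi$ moves points of $Q$ by at most $1/B$, and its Jacobian is $(1+\tau)^d\le e$. By (A6),
$$\int_{(K')^s}f\le e^{\kappa+1}\int_{K'}f.$$
Summing over the $m$ sets gives $\int_{S^s}f\le me^{\kappa+1}\alpha^{-1}\int_Sf$. ∎

### C.2 Gaussians on unbounded convex sets

*Proof of Cor. 3.5.* Call a Gaussian *bounded* if its parameters satisfy the stated bounds with $2L$ in place of $L$. A bounded Gaussian gives the ball inside $K$ mass at least $\exp(-(dL)^C)$. For $R\ge2L$, it gives the complement of $RQ$ mass at most $2d\exp(-(R-2L)^2/(4L))$. Hence, for $R=(dL/\varepsilon)^C$, every bounded Gaussian conditioned on $K$ has mass at most $\varepsilon/10$ outside $RQ$.

Discard samples outside $RQ$ and divide the others by $R$. This costs a constant factor in samples and changes each proportion by a relative error of at most $\varepsilon/9$. We obtain an unnormalized mixture with $h=1$, $S=(K/R)\cap Q$ and
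$$q_j(x)=R\,\mu_j^\top\Sigma_j^{-1}x-\tfrac12R^2\,x^\top\Sigma_j^{-1}x.$$
These energies have norm at most $(dLR)^C$, and $S$ contains a translate of $(LR\sqrt d)^{-1}Q$. By Prop. 2.4, we can take $H\le(dL/\varepsilon)^C$.

Apply Thm. 3.4 with accuracy $(\varepsilon/(dL))^{C'}$. The coefficients of an energy determine $\Sigma^{-1}$ and $\Sigma^{-1}\mu$. For $C'$ large, every output energy therefore defines a bounded Gaussian, whose parameters are within $\varepsilon$ of those of the true component it approximates. Removing the restriction to $RQ$ changes the true and estimated mixtures by at most $\varepsilon/10$ each in total variation. ∎

### C.3 The dependence on local survival is necessary

The next result quantifies the random-set argument by which Daskalakis et al. (2018) show that some knowledge of $S$ is needed.

**Proposition C.1.** Let $d=k=\ell=B=s=1$, $h=1$ and $\beta\le1/14$. Suppose an algorithm uses $n$ samples and $T$ membership queries, and estimates the energy to error $1/4$ with probability at least $0.9$ on every instance satisfying Ass. 2.2 and 2.3. Then $T\ge1/(35\beta)$, whatever the value of $n$.

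*Proof.* Let $q(x)=\vartheta x$ with $\vartheta\in\{0,1\}$. Divide $[-1,1]$ into $M$ equal cells, and write $\bar x$ for the midpoint of the cell containing $x$. Include each cell in $S$ independently, with probability $5\beta e^{-\vartheta\bar x}$. As $M\to\infty$, the normalizer $Z(S)=\int_Se^{\vartheta x}dx$ tends to $10\beta$ in probability. Since $\int_{-2}^2e^{\vartheta x}dx<8$, Ass. 2.3 holds with probability tending to one.

Compare the joint law of $(S,X_1,\dots,X_n)$ with a *planted* law. Under the planted law, the $X_i$ are independent and uniform, their cells are included in $S$, and all other cells are drawn as before. When the samples occupy distinct cells, the density of the true law relative to the planted law is
$$\prod_{i=1}^n\frac{10\beta\,e^{\vartheta(X_i-\bar X_i)}}{Z(S)}.$$
This tends to one in planted probability. The total variation distance between the two laws therefore tends to zero.

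Under the planted law, except with probability at most $5e\beta T$, every query outside the sampled cells receives the answer "no". The transcript with these answers has a law that does not depend on $\vartheta$. Thus the transcripts for $\vartheta=0$ and $\vartheta=1$ are within $10e\beta T+o(1)$ in total variation. Success on both requires a distance of at least $0.8-o(1)$. Letting $M\to\infty$ gives $T\ge0.8/(10e\beta)\ge1/(35\beta)$. ∎
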